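# Ridge approximation of radial functions, integration by parts and sums of squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a radial function in $L^2(\mathbb B^2)$, where $\mathbb B^2$ is the unit disc. Denote by $\mathcal{NRA}_n(f)$ its $L^2$-distance from sums of $n$ planar waves with free profiles and directions, and by $\mathcal{PA}_n(f)$ its $L^2$-distance from polynomials of degree at most $n$. A short, self-contained proof is given of K.I. Oskolkov's inequalities, with an explicit constant:

$$\frac1{\sqrt3}\,\mathcal{PA}_{3n}(f)\le \mathcal{NRA}_n(f)\le \mathcal{PA}_{n-1}(f),\qquad n=1,2,\dots .$$

The lower estimate is the Cauchy–Schwarz inequality against a single test function. This function is built by polynomial division and a dimension count, and its norm is given by Plancherel's theorem. No Radon transform, orthogonal expansion or quadrature theory is used.

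*Math. Subject Classification:* 41A25, 41A30, 41A63.

*Keywords and Phrases:* Ridge Approximation, Radial Functions, Sums of Squares.

## 1 Introduction

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb B^2)$, real or complex. A *planar wave* is a function $F(\mathbf x\cdot\boldsymbol\xi)$, with *profile* $F$ and *wave vector* $\boldsymbol\xi$ on the unit circle $\mathcal S^1$. Let $\mathcal R_n$ consist of the sums

$$R(\mathbf x)=\sum_{j=1}^nF_j(\mathbf x\cdot\boldsymbol\xi_j)$$

of $n$ planar waves from $L^2(\mathbb B^2)$. One may also admit completely arbitrary profiles and require only $R\in L^2(\mathbb B^2)$. The Appendix shows that Theorem 1 holds for that definition as well.

With $\mathcal P_n$ the space of polynomials in two variables of total degree at most $n$, put

$$\mathcal{NRA}_n(f):=\inf_{R\in\mathcal R_n}\|f-R\|,\qquad \mathcal{PA}_n(f):=\min_{P\in\mathcal P_n}\|f-P\|.$$

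Oskolkov [1, Theorem 1] proved that $c_0^{-1}\mathcal{PA}_{3n}(f)\le\mathcal{NRA}_n(f)\le\mathcal{PA}_{n-1}(f)$ for all radial $f$, with an absolute constant $c_0$. Our purpose is a simpler proof of this theorem, in the following form.

**Theorem 1** *Let $f\in L^2(\mathbb B^2)$ be radial. Then*

$$\frac1{\sqrt3}\,\mathcal{PA}_{3n}(f)\le \mathcal{NRA}_n(f)\le \mathcal{PA}_{n-1}(f),\qquad n=1,2,\dots. \tag{1}$$

*Moreover, for all integers $m\ge n\ge1$,*

$$\mathcal{NRA}_n(f)\ge\sqrt{1-\frac n{m+1}}\;\mathcal{PA}_{2m-2}(f). \tag{2}$$

The proof in [1] has three stages. It develops Fourier analysis in Chebyshev ridge polynomials on the disc. It then converts the approximation error into an infinite series of quadrature errors, one for each degree. Finally, it bounds these errors from below, either by Kashin's theorem on subspaces of trigonometric polynomials or by estimating the variation of a phase function. The second method already gives an estimate of the shape (2), with a smaller factor.

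Oskolkov returned to the subject in [2], and Konovalov, Leviatan and Maiorov [3] extended the comparison to balls of any dimension. To our knowledge, these works also rest on expansions in ridge polynomials. Today the third stage can be shortened by Vybíral's variant of the Schur product theorem [4], as developed in [5], [6]. That still leaves the first two stages in place.

The proof below dispenses with those two stages and replaces the third by a dimension count. Up to a polynomial of low degree, we write $f=\Delta^m u$ with $u$ vanishing to high order on the circle. We then replace $\Delta^m$ by an operator $p(\partial)$ of the same order which annihilates the given waves, and test $f-R$ against $p(\partial)u$. One polynomial $p$ serves for the whole of $f$, so nothing has to be expanded or summed.

Several ingredients have a history.

- Derivatives of functions divisible by a power of $1-|\mathbf x|^2$ are the classical device of Rodrigues formulas.
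- Functions orthogonal to all waves with prescribed directions are the "ghosts" of tomography, and it is well known that differentiation produces them, cf. [7], [8].
- Eldan and Shamir [9] used Plancherel's theorem to separate a radial function from sums of waves, for a specially chosen measure.
- Lemma 1 is a constructive counterpart of the quadrature bound of [4]–[6]. We do not claim that bound as new (see Section 4).

The contribution of this paper is the direct passage from Lemma 1 to Theorem 1. Section 2 contains three elementary facts, and Section 3 contains the lemma and the proof of the lower estimates.

## 2 Planar waves and radial polynomials

A *form* will mean a homogeneous polynomial in $x_1,x_2$ with real coefficients. For a form $p$, put

$$p(\partial):=p\Big(\frac{\partial}{\partial x_1},\frac{\partial}{\partial x_2}\Big),\qquad M(p):=\frac1{2\pi}\int_{\mathcal S^1}p(\boldsymbol\xi)\,d\boldsymbol\xi .$$

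A *radial polynomial* is a polynomial in $s:=|\mathbf x|^2$.

**1. Polynomials as sums of waves.**

For $0\le k\le n-1$, the powers $(x_1+jx_2)^k$, $j=1,\dots,k+1$, span the forms of degree $k$. Indeed, their coefficient matrix $\big[\binom kl j^l\big]$ is a Vandermonde matrix with rescaled columns. Hence every element of $\mathcal P_{n-1}$ is a sum of $n$ waves with directions $(1,1),\dots,(1,n)$. This well-known inclusion $\mathcal P_{n-1}\subset\mathcal R_n$ (cf. [10]) proves the upper estimate in (1).

**2. Division with remainder.**

*For every radial polynomial $f$ and every $m\ge1$,*

$$f=\Delta^mu+P, \tag{3}$$

*where $P\in\mathcal P_{2m-2}$ and $u$ is a radial polynomial divisible by $(1-|\mathbf x|^2)^{2m}$.*

Since $\Delta s^{k+1}=4(k+1)^2s^k$, we have $f=\Delta^mU$ for some radial polynomial $U$. Division by $(1-s)^{2m}$ gives $U=u+W$, where $u$ is a multiple of $(1-s)^{2m}$ and $W$ has degree at most $2m-1$ in $s$. Then $P:=\Delta^mW$ has degree at most $m-1$ in $s$, as required.

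**3. Integration by parts.**

The function $u$ in (3) vanishes on $\mathcal S^1$ together with its derivatives of order less than $2m$. So for every form $p$ of degree $2m$ and every $\varphi\in C^\infty(\mathbb R^2)$,

$$\int_{\mathbb B^2}\varphi\;p(\partial)u\,d\mathbf x=\int_{\mathbb B^2}u\;p(\partial)\varphi\,d\mathbf x. \tag{4}$$

In particular, for smooth $F$ and $\boldsymbol\omega\in\mathbb R^2$,

$$\int_{\mathbb B^2}F(\mathbf x\cdot\boldsymbol\omega)\;p(\partial)u\,d\mathbf x=p(\boldsymbol\omega)\int_{\mathbb B^2}F^{(2m)}(\mathbf x\cdot\boldsymbol\omega)\;u\,d\mathbf x. \tag{5}$$

## 3 $\mathcal{NRA}$ and forms vanishing at the wave vectors

**Lemma 1** *Let $m\ge n$ and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\mathcal S^1$. There is a form $p$ of degree $2m$ such that*

$$p(\boldsymbol\xi_1)=\dots=p(\boldsymbol\xi_n)=0,\qquad 0\le p\le1\ \text{ on }\mathcal S^1,\qquad M(p)=1-\frac n{m+1}.$$

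*Proof.* The forms of degree $m$, with inner product $M(q\tilde q)$, make up a Euclidean space of dimension $m+1$. Vanishing at the $\boldsymbol\xi_j$ imposes $n$ linear conditions. So there is an orthonormal basis $q_1,\dots,q_{m+1}$ whose first $m+1-n$ members vanish at every $\boldsymbol\xi_j$.

The sum $q_1^2+\dots+q_{m+1}^2$ is the same for all orthonormal bases, since any two differ by an orthogonal matrix. Rotations of the plane carry orthonormal bases to orthonormal bases. The sum is therefore constant on $\mathcal S^1$, and equals its mean value $m+1$. Take

$$p:=\frac{q_1^2+\dots+q_{m+1-n}^2}{m+1}.\qquad\square$$

*Proof of the lower estimates in Theorem 1.* Both sides of (2) are continuous in $f$, being multiples of distances to fixed sets. Radial polynomials are dense among radial functions, because $\|\phi(|\mathbf x|^2)\|^2=\pi\int_0^1|\phi(s)|^2ds$. We may thus assume that $f$ is a radial polynomial.

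Let $R=\sum_1^nF_j(\mathbf x\cdot\boldsymbol\xi_j)\in\mathcal R_n$. Take $u,P$ from (3) and $p$ from Lemma 1, and set

$$h:=\Delta^mu=f-P,\qquad g:=p(\partial)u,\qquad \mu:=M(p)=1-\frac n{m+1}.$$

We first observe that

$$\langle P,g\rangle=0,\qquad \langle R,g\rangle=0. \tag{6}$$

The first equality follows from (4), as $\deg P<2m$. For polynomial profiles the second follows from (5), as $p(\boldsymbol\xi_j)=0$. It extends to all waves from $L^2(\mathbb B^2)$, since polynomials are dense in $L^2\big((-1,1),\,2\sqrt{1-t^2}\,dt\big)$.

Next, extend $u,g,h$ by zero outside the disc and take Fourier transforms. Apply (5) with $F(t)=e^{-it}$ to the two forms $p$ and $|\mathbf x|^{2m}$:

$$\hat g(\boldsymbol\omega)=(-1)^mp(\boldsymbol\omega)\,\hat u(\boldsymbol\omega),\qquad \hat h(\boldsymbol\omega)=(-1)^m|\boldsymbol\omega|^{2m}\,\hat u(\boldsymbol\omega).$$

Thus $\hat g(r\boldsymbol\xi)=p(\boldsymbol\xi)\,\hat h(r\boldsymbol\xi)$ for $r>0$ and $\boldsymbol\xi\in\mathcal S^1$. Since $h$ is radial, $\hat h(r\boldsymbol\xi)$ depends on $r$ only. Plancherel's theorem in polar coordinates, and the inequality $p^2\le p$ on $\mathcal S^1$, give

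$$\langle h,g\rangle=\mu\,\|h\|^2,\qquad \|g\|^2=M(p^2)\,\|h\|^2\le\mu\,\|h\|^2. \tag{7}$$

By (6), (7) and the Cauchy–Schwarz inequality,

$$\mu\,\|h\|^2=\langle f-P,g\rangle=\langle f-R,g\rangle\le\sqrt\mu\;\|h\|\,\|f-R\|.$$

Hence $\|f-R\|\ge\sqrt\mu\,\|f-P\|\ge\sqrt\mu\;\mathcal{PA}_{2m-2}(f)$, which proves (2).

Finally, take $m=\lfloor 3n/2\rfloor+1$. Then $2m-2\le3n$ and $n/(m+1)<2/3$, so (2) yields the lower estimate in (1). $\square$

## 4 Comments and open problems

**1.** The proof of (2) works in the ball $\mathbb B^d$ for every $d\ge2$, with waves from $L^2(\mathbb B^d)$ and $M$ the mean value over the sphere. Only three things change:

- The Laplacian acts by $\Delta s^{k+1}=2(k+1)(2k+d)s^k$.
- The weights in the two density statements become multiples of $s^{d/2-1}$ and $(1-t^2)^{(d-1)/2}$.
- The space of forms of degree $m$ has dimension $N=\binom{m+d-1}{d-1}$.

Consequently, for radial $f\in L^2(\mathbb B^d)$ and $1\le n<N$,

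$$\mathcal{NRA}_n(f)\ge\sqrt{1-\frac nN}\;\mathcal{PA}_{2m-2}(f).$$

For $n=k^{d-1}$ and $m=dk$ we have $N\ge (dk)^{d-1}/(d-1)!\ge dn$. Therefore

$$\mathcal{NRA}_{k^{d-1}}(f)\ge\sqrt{1-\frac1d}\;\mathcal{PA}_{2dk-2}(f),\qquad k=1,2,\dots .$$

This is a lower estimate of the kind proved in [3], with explicit constants.

**2.** Lemma 1 also bounds the quadrature errors studied in [1]. Given nodes $\vartheta_1,\dots,\vartheta_n$ with $n\le m$, apply it to $\boldsymbol\xi_j=(\cos\frac{\vartheta_j}2,\sin\frac{\vartheta_j}2)$. Then $T(\vartheta):=p(\cos\frac\vartheta2,\sin\frac\vartheta2)$ is a trigonometric polynomial of degree at most $m$. It vanishes at the nodes, and

$$\int_0^{2\pi}T(\vartheta)\,d\vartheta\ \ge\ \sqrt{2\pi\Big(1-\frac n{m+1}\Big)}\;\|T\|_{L^2(0,2\pi)}>0 .$$

The resulting lower bound for quadrature errors is known. It follows from [6, Corollary 1] applied to the coefficients of the Fejér kernel.

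**3.** We do not know the least admissible value of $c_0$, and do not claim that $\sqrt3$ is optimal. Also, (7) depends on Plancherel's theorem, so the argument does not address the question raised in [1] about metrics other than $L^2$.

## 5 Appendix. More on admissible profiles

Suppose that $R=\sum_1^nF_j(\mathbf x\cdot\boldsymbol\xi_j)$ belongs to $L^2(\mathbb B^2)$, while nothing is assumed about the individual $F_j$, not even measurability. The profiles entered Section 3 only through the equality $\langle R,p(\partial)u\rangle=0$. We verify it in this generality.

After merging waves with parallel wave vectors, we are left with pairwise non-parallel vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$. Choose unit vectors $\boldsymbol\eta_j\perp\boldsymbol\xi_j$. The form $p$ vanishes on the $k$ distinct lines $\mathbf x\cdot\boldsymbol\eta_j=0$, so

$$p(\mathbf x)=q(\mathbf x)\prod_{j=1}^k(\mathbf x\cdot\boldsymbol\eta_j)$$

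for some form $q$. The difference operators $\delta_{j,t}v(\mathbf x):=v(\mathbf x+t\boldsymbol\eta_j)-v(\mathbf x)$ commute, and $\delta_{j,t}$ annihilates the $j$-th wave.

Let $\varphi$ be smooth with compact support in the open disc. For small $t$, a change of variables gives

$$\big\langle R,\ \delta_{1,t}\cdots\delta_{k,t}\,q(\partial)\varphi\big\rangle=\big\langle\delta_{1,-t}\cdots\delta_{k,-t}R,\ q(\partial)\varphi\big\rangle=0,$$

where the second integral is taken over the support of $\varphi$. Dividing by $t^k$ and letting $t\to0$, we obtain $\langle R,p(\partial)\varphi\rangle=0$.

The function $u$, extended by zero, belongs to the Sobolev space $H^{2m}(\mathbb R^2)$, because its derivatives of order less than $2m$ vanish on $\mathcal S^1$. Its dilates $u(\mathbf x/r)$ converge to it in $H^{2m}$ as $r\uparrow1$, and have compact support in the open disc. Mollifying them, we see that $u$ is an $H^{2m}$-limit of functions $\varphi$ as above. Hence $\langle R,p(\partial)u\rangle=0$, and Theorem 1 holds for arbitrary profiles.
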